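\documentclass[journal]{IEEEtran}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\oG}{\overline{G}}
\DeclareMathOperator{\sfdiag}{\mathsf{diag}}
\DeclareMathOperator{\sfcol}{\mathsf{col}}

\begin{document}

\title{Parameterization of Retrofit Controllers for Linear Network Systems: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the theorem of Ishizaki, Sasahara, Inoue, Kawaguchi, and Imura that characterizes all retrofit controllers for a stable, finite-dimensional, linear time-invariant subsystem by a constraint on the Youla parameter.
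First, we close the controller loop before attaching the environment.
Under the constraint, the stability tests with and without the controller are then one and the same, which proves sufficiency.
Next, we prove necessity by writing down an environment with a single nonzero entry that places a closed-loop pole on the positive real axis.
The proof is self-contained, and it dispenses with the nilpotency argument, the determinant identity, and the small-gain construction of the earlier proofs.
Finally, the same two lemmas yield the known extension to unstable subsystems that have an admissible environment, without coprime factorization.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{etrofit} control is a way of upgrading a working network system one subsystem at a time \cite{ishizaki2018}.
A designer knows the model of one subsystem.
About the rest of the network, called the environment, the designer knows only that the existing interconnection is stable.
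A retrofit controller is a local controller that preserves stability whichever environment of this kind is present.

All such controllers were identified by Ishizaki \emph{et al.} \cite[Theorem~1]{ishizaki2021}.
For a stable subsystem, they are the locally stabilizing controllers whose Youla parameter \cite{youla1976} satisfies $G_{wu}QG_{yv}=0$.
This theorem is the basis of the modular design method of that paper.
It is extended to unstable subsystems in \cite[Theorem~4]{ishizaki2021} and by Sasahara \emph{et al.} \cite[Theorem~1]{sasahara2019}.

The two proofs known to us, in \cite[Appendix~B]{ishizaki2021} and \cite[Section~IV]{sasahara2019}, follow a common plan.
The environment is represented by its own Youla parameter $\overline{Q}$, and its loop is closed first.
The controller then faces an uncertain plant, and one must show that $I-QG_{yv}\overline{Q}G_{wu}$ has a stable inverse.
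For sufficiency, the inverse is computed by a nilpotency argument and propagated to the other signals.
For necessity, the factors are reordered by Sylvester's determinant identity, and a destabilizing $\overline{Q}$ is taken from the proof of the small-gain theorem \cite[Theorem~9.1]{zhou1996}.
That construction uses a singular value decomposition at a point of the imaginary axis, followed by all-pass interpolation of the complex singular vectors.
The proof in \cite{sasahara2019} also uses a doubly coprime factorization and the Nyquist criterion.

The contribution of this paper is a proof that needs none of these tools.
First, we close the two loops in the opposite order.
The constraint then says that the environment sees the same transfer matrix with and without the controller, so that no uncertain loop remains to be analyzed.
Second, we use the fact that the environment, unlike the perturbation in the small-gain theorem, has no norm bound to meet.
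We may therefore work with one matrix entry at one positive real point, and destabilization amounts to solving a linear equation for one real gain.

The theorems proved here are due to the authors cited above.
So is the reading of the constraint as invariance of the interaction transfer matrix, which appears in \cite{ishizaki2021,sasahara2019,ishizaki2019} as an interpretation of the result.
We make this invariance the means of proof.
Our first lemma is a form of the classical stability test for a loop closed around a stable system \cite{zames1981,zhou1996}, and our second retains from the small-gain theorem the idea of a rank-one perturbation.
Both are proved in full.

Section~\ref{sec:pre} describes the feedback system.
Section~\ref{sec:single} states and proves the main theorem, and Section~\ref{sec:multi} records its consequence for multiple designers.
Section~\ref{sec:ex} illustrates the destabilizing environment, and Section~\ref{sec:con} concludes.
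Unstable subsystems are treated in the Appendix.

\vspace{2mm}
\noindent\textbf{Notation}~
Transfer matrices are proper and real rational.
Those without poles in the closed right half-plane are called stable, and they form the set $\RH$.
We write
\[
\cQ(P,C):=C(I-PC)^{-1},
\]
and say that it exists if $I-PC$ has a proper inverse.
Calling an expression stable includes the claim that it exists.
The $i$th standard unit vector of a suitable size is $e_i$.

\section{Preliminaries}\label{sec:pre}

\subsection{System Description}

A subsystem $G$ is connected to an environment $\oG$ through the interaction signals $v$ and $w$, and to a controller $K$ through the control input $u$ and the measurement output $y$.
With an external input added to each signal, the system is
\begin{equation}\label{eq:sys}
\begin{aligned}
w&=G_{wv}v+G_{wu}u+\delta_w, &\quad v&=\oG w+\delta_v,\\
y&=G_{yv}v+G_{yu}u+\delta_y, &\quad u&=Ky+\delta_u.
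\end{aligned}
\end{equation}
Let $\xi:=\sfcol(w,v,y,u)$ and $\delta:=\sfcol(\delta_w,\delta_v,\delta_y,\delta_u)$.
The system is \emph{well-posed} if it has a unique solution
\[
\xi=T(\oG,K)\,\delta
\]
with $T(\oG,K)$ proper, in which case we say that $T(\oG,K)$ exists.
It is \emph{internally stable} if $T(\oG,K)$ is stable.
This is the condition on sixteen transfer matrices used in \cite{ishizaki2021,sasahara2019}.

For a matrix $T$ partitioned in this way, $T_{wv}$ is the block from $\delta_v$ to $w$, $T_{w\bullet}$ is the block row of $w$, and $T_{\bullet v}$ is the block column of $\delta_v$.
The other signals are treated likewise.

\subsection{Retrofit Controllers}

The following notion is that of \cite[Definition~1]{ishizaki2021}.

\begin{definition}\label{def:retro}
An environment $\oG$ is \emph{admissible} if the preexisting system $T(\oG,0)$ is stable.
A controller $K$ is a \emph{retrofit controller} if $T(\oG,K)$ is stable for every admissible $\oG$.
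\end{definition}

An admissible environment need not be stable, and neither its gain nor its order is bounded.

The Youla parameter $Q$ of $K$ is defined by either of
\begin{equation}\label{eq:youla}
K=(I+QG_{yu})^{-1}Q,\qquad Q=\cQ(G_{yu},K).
\end{equation}
Both express the relation $Q-K=QG_{yu}K$.
This relation also supplies the two inverses, because it gives
$(I+QG_{yu})(I-KG_{yu})=I$ and $(I+G_{yu}Q)(I-G_{yu}K)=I$.

\section{Analysis for a Single Designer}\label{sec:single}

\subsection{Parameterization Theorem}

We begin with the setting of \cite[Theorem~1]{ishizaki2021}.

\begin{assumption}\label{ass:stable}
The four blocks of $G$ belong to $\RH$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:stable}, the retrofit controllers are exactly the controllers $K$ of the form \eqref{eq:youla} with
\begin{equation}\label{eq:con}
Q\in\RH,\qquad G_{wu}QG_{yv}=0.
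\end{equation}
\end{theorem}

The proof rests on two lemmas.
The first says that a loop closed around a stable system can be tested with the transfer matrix seen by that loop alone.
The second says that different transfer matrices give different tests.

\subsection{Stability Test for One Loop}

\begin{lemma}\label{lem:loop}
The following statements hold for any $G$.
\begin{itemize}
\item[\textbf{(a)}] If $T:=T(0,K)$ is stable, then $T(\oG,K)$ is stable if and only if $\cQ(T_{wv},\oG)$ is stable.
\item[\textbf{(b)}] If $S:=T(\oG,0)$ is stable, then $T(\oG,K)$ is stable if and only if $\cQ(S_{yu},K)$ is stable.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
By the symmetry of \eqref{eq:sys}, it suffices to prove \textbf{(a)}.
Attaching $\oG$ replaces $\delta_v$ by $\delta_v+\oG w$, so \eqref{eq:sys} is equivalent to
\[
\xi=T\delta+T_{\bullet v}\oG w.
\]
The row of $w$ reads $(I-T_{wv}\oG)w=T_{w\bullet}\delta$, and the other rows give $v$, $y$, and $u$ in terms of $w$ and $\delta$.
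Hence
\begin{equation}\label{eq:loop}
T(\oG,K)=T+T_{\bullet v}\,\cQ(T_{wv},\oG)\,T_{w\bullet},
\end{equation}
where each side exists if and only if the other does.
This proves the ``if'' part.

For the converse, apply $\delta_w$ alone.
We have $T_{ww}=I$, since $w$ is not fed back when the environment is zero.
Thus $v=\oG w=\cQ(T_{wv},\oG)\delta_w$, that is, $\cQ(T_{wv},\oG)$ is a block of $T(\oG,K)$.
\end{IEEEproof}

\subsection{Destabilization through One Entry}

\begin{lemma}\label{lem:link}
Let $P\neq M$ be stable transfer matrices of the same size.
For all but finitely many real $\sigma>0$, there is a strictly proper $C$ with one nonzero entry such that $\cQ(P,C)$ is stable, while $\cQ(M,C)$ exists and has a pole at $\sigma$.
\end{lemma}

\begin{IEEEproof}
Take a nonzero entry $h:=M_{ij}-P_{ij}$, and any $\sigma>0$ that is not one of its finitely many zeros.
Put $E:=e_je_i^{\sf T}$ and
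\begin{equation}\label{eq:link}
C:=\frac{E}{P_{ij}+c\,(s+1)},\qquad c:=\frac{h(\sigma)}{\sigma+1}.
\end{equation}
Since $c$ is real and nonzero, $C$ is real rational and strictly proper.
So $\cQ(X,C)$ exists for every proper $X$, and $EXE=X_{ij}E$ gives
\[
\cQ(X,C)=\frac{E}{P_{ij}+c\,(s+1)-X_{ij}},
\]
as one checks by multiplying on the right by $I-XC$.
Therefore
\[
\cQ(P,C)=\frac{E}{c\,(s+1)},\qquad
\cQ(M,C)=\frac{E}{c\,(s+1)-h}.
\]
The first is stable, and the denominator of the second vanishes at $\sigma$ by the choice of $c$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
The matrix $T(0,0)$ is stable, because each of its blocks is $0$, $I$, or the corresponding block of $G$.
So the zero environment is admissible.
By Lemma~\ref{lem:loop}\textbf{(b)}, $T(0,K)$ is stable if and only if $Q=\cQ(G_{yu},K)$ is stable.
Thus $Q\in\RH$ is necessary, and we assume it from now on.

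With $\oG=0$ and $\delta_v$ alone applied, we have $v=\delta_v$ and $u=QG_{yv}v$.
The block of $T(0,K)$ from $\delta_v$ to $w$ is therefore
\[
M_{wv}:=G_{wv}+G_{wu}QG_{yv}.
\]
Lemma~\ref{lem:loop}\textbf{(a)}, used without and with the controller, gives
\begin{equation}\label{eq:tests}
\begin{aligned}
T(\oG,0)\in\RH&\iff\cQ(G_{wv},\oG)\in\RH,\\
T(\oG,K)\in\RH&\iff\cQ(M_{wv},\oG)\in\RH.
\end{aligned}
\end{equation}
If $G_{wu}QG_{yv}=0$, the two tests are identical, so $K$ is a retrofit controller.
Otherwise $M_{wv}\neq G_{wv}$, and Lemma~\ref{lem:link} gives an environment $\oG=C$ that passes the first test and fails the second, so $K$ is not a retrofit controller.
\end{IEEEproof}

\begin{remark}\label{rem:wp}
Well-posedness of all feedback systems is a standing assumption in \cite{ishizaki2021}.
Theorem~\ref{thm:main} holds with or without that convention.
Under \eqref{eq:con}, well-posedness is part of what \eqref{eq:tests} proves.
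In the other direction, the environment \eqref{eq:link} gives a well-posed system by \eqref{eq:loop}, and stability fails through a pole at $\sigma$.
\end{remark}

\begin{remark}\label{rem:dz}
The subsystem in \cite{ishizaki2021} also has a disturbance input $d$ and an evaluation output $z$.
To include them, append $d$ to $u$ and $z$ to $y$, and replace $K$ by $\sfdiag(K,0)$.
Then $Q$ becomes $\sfdiag(Q,0)$, and \eqref{eq:con} is unchanged.
The same applies to Theorems~\ref{thm:multi} and~\ref{thm:unstable} below.
\end{remark}

\section{Analysis for Multiple Designers}\label{sec:multi}

Let subsystems $G_1,\ldots,G_N$ have local controllers $u_i=K_iy_i$, and let their stacked interaction signals be coupled by $\bm{v}=\bm{L}\bm{w}$.
Here $\bm{L}$ is any transfer matrix, and its diagonal blocks may be nonzero.
This is the system \eqref{eq:sys} with the environment $\bm{L}$, the controller $\sfdiag(K_i)$, and the subsystem blocks $\bm{G}_{\bm{wv}}=\sfdiag(G_{w_iv_i})$, and so on.
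The next statement and its deduction from Theorem~\ref{thm:main} are those of \cite[Theorem~3]{ishizaki2021}.

\begin{theorem}\label{thm:multi}
Suppose that every $G_i$ is stable.
The controlled network is internally stable for every admissible $\bm{L}$ if and only if each $K_i$ is a retrofit controller for $G_i$.
\end{theorem}

\begin{IEEEproof}
The Youla parameter of $\sfdiag(K_i)$ is $\sfdiag(Q_i)$.
Every matrix in \eqref{eq:con} is thus block diagonal, and \eqref{eq:con} holds for the network exactly when it holds for each $i$.
\end{IEEEproof}

\section{Illustrative Example}\label{sec:ex}

Consider $\dot{x}=-x+v+u$ with $w=y=x$, so that every block of $G$ is $1/(s+1)$.
The controller $K=-1$ adds damping, and it gives $M_{wv}=1/(s+2)$.
With $\sigma=1$, we have $h(1)=-1/6$ and $c=-1/12$, and \eqref{eq:link} becomes
\[
\oG=\frac{12(s+1)}{12-(s+1)^2}.
\]
The two transfer functions tested in \eqref{eq:tests} are
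\begin{align*}
\cQ(G_{wv},\oG)&=-\frac{12}{s+1},\\
\cQ(M_{wv},\oG)&=-\frac{12(s+1)(s+2)}{(s-1)(s^2+5s+10)}.
\end{align*}
The preexisting system is internally stable, and the added damping creates a pole at the prescribed point $s=1$.

\section{Concluding Remarks}\label{sec:con}

The parameterization of retrofit controllers for a stable subsystem has been reduced to a comparison of the two tests in \eqref{eq:tests}.
They coincide when the controller leaves the map from $v$ to $w$ unchanged.
In every other case, the explicit environment \eqref{eq:link} separates them.
This last step uses the full freedom that Definition~\ref{def:retro} gives to the environment, and we make no claim of necessity for environments with a prescribed gain bound or sparsity pattern.

\appendix[Extension to Unstable Subsystems]

We now drop Assumption~\ref{ass:stable}.
Following \cite[Appendix~C]{ishizaki2021}, fix an admissible environment $\oG_0$, which may itself be unstable, and put
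\[
S:=T(\oG_0,0)\in\RH.
\]
The blocks $S_{wv}$, $S_{wu}$, $S_{yv}$, and $S_{yu}$ are those of the stabilized subsystem denoted there by $\tilde{G}$.
The following is therefore \cite[Theorem~4]{ishizaki2021}.

\begin{theorem}\label{thm:unstable}
Let $G$ be a possibly unstable subsystem with an admissible environment $\oG_0$.
The retrofit controllers are exactly those $K$ for which
\[
\tilde{Q}:=\cQ(S_{yu},K)\in\RH,\qquad S_{wu}\tilde{Q}S_{yv}=0.
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:loop}\textbf{(b)}, $T:=T(\oG_0,K)$ is stable if and only if $\tilde{Q}$ is stable.
This is necessary since $\oG_0$ is admissible, and we assume it.
The counterpart of \eqref{eq:loop} for the controller loop is
\[
T=S+S_{\bullet u}\tilde{Q}S_{y\bullet}.
\]
It shows that $T_{wv}-S_{wv}=S_{wu}\tilde{Q}S_{yv}$, and that $T=US=SV$ for the stable matrices
\[
U:=I+S_{\bullet u}\tilde{Q}I_{y\bullet},\qquad
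V:=I+I_{\bullet u}\tilde{Q}S_{y\bullet}.
\]
Changing the environment from $\oG_0$ to $\oG=\oG_0+\Delta$ replaces $\delta_v$ by $\delta_v+\Delta w$.
The substitution that gave \eqref{eq:loop} thus gives
\begin{align}
T(\oG,0)-S&=S_{\bullet v}\,\cQ(S_{wv},\Delta)\,S_{w\bullet},\label{eq:a}\\
T(\oG,K)-T&=T_{\bullet v}\,\cQ(T_{wv},\Delta)\,T_{w\bullet},\label{eq:b}
\end{align}
where again each side exists if and only if the other does.

Suppose that $T_{wv}=S_{wv}$.
The middle factors in \eqref{eq:a} and \eqref{eq:b} are then equal.
Since $T_{\bullet v}=US_{\bullet v}$ and $T_{w\bullet}=S_{w\bullet}V$, we obtain
\[
T(\oG,K)=T+U\bigl(T(\oG,0)-S\bigr)V,
\]
which is stable for every admissible $\oG$.

Suppose that $T_{wv}\neq S_{wv}$.
Take $\Delta=C$ from Lemma~\ref{lem:link}, with $P=S_{wv}$, $M=T_{wv}$, and $\sigma$ not a pole of $G$, $\oG_0$, or $K$.
Then $\oG$ is admissible by \eqref{eq:a}, and $T(\oG,K)$ exists by \eqref{eq:b}.
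The matrix $A:=T^{-1}$ is the coefficient matrix of \eqref{eq:sys} for $(\oG_0,K)$, so it has no pole at $\sigma$.
As $A_{v\bullet}T_{\bullet v}=I$ and $T_{w\bullet}A_{\bullet w}=I$, \eqref{eq:b} yields
\[
A_{v\bullet}\bigl(T(\oG,K)-T\bigr)A_{\bullet w}=\cQ(T_{wv},\Delta).
\]
The right side has a pole at $\sigma$, whereas $A$ and $T$ have none.
Hence $T(\oG,K)$ has a pole at $\sigma$, and $K$ is not a retrofit controller.
\end{IEEEproof}

Finally, we have
\[
S_{wu}=(I-G_{wv}\oG_0)^{-1}G_{wu},\quad
S_{yv}=G_{yv}(I-\oG_0G_{wv})^{-1}.
\]
The constraint in Theorem~\ref{thm:unstable} is thus equivalent to $G_{wu}\tilde{Q}G_{yv}=0$, which is the form it takes in \cite[Theorem~1]{sasahara2019}.

\end{document}
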